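# Rounding Nested Delay Budgets on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal fractional delay budgeting of a directed acyclic graph can be rounded to an optimal integer one while every budget moves by less than one cycle. We ask what happens when the timing constraint is relaxed in $m$ stages and budget, once granted, cannot be taken back. We study *monotone plans*: sequences of optimal fractional budgetings, with no upper bounds on the budgets, in which no node loses budget and no path loses slack.

Every monotone plan on $n$ nodes can be rounded to nested optimal integer budgetings with error at most $\min\{m,\sqrt{m\ln(2n)/2}\}$ per node. Our main result is that this bound is tight up to a constant factor for all $n\ge\max\{2,m^9\}$. In particular, an error of $\Omega(n^{1/18})$ cycles can be unavoidable, even if each stage adds a single cycle. With no limit on $n$, the supremum of the error is exactly $m$, and it is $\Theta(\sqrt m)$ for single-cycle stages. If paths may lose slack, then for the weighted objective it is NP-complete to decide whether two nested optimal integer budgetings exist, even when fractional ones are given.

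## 1 Introduction

A delay budget is extra delay granted to a component so that it can be mapped to a smaller or cheaper implementation. Library components have integer latencies, so budgets must be integers. Bozorgzadeh, Ghiasi, Takahashi and Sarrafzadeh [1] showed that an optimal solution of the budgeting linear program can be transformed into an integer solution with the same total. In their experiments, each design is then budgeted again with 2, 4 and 6 additional cycles.

Relaxing a design in this way raises a question that a single timing constraint hides. Once a node has been mapped to a slow core, withdrawing its budget means implementing it again. Suppose that the designer has chosen optimal fractional budgets that only grow from one constraint to the next. Can they be rounded so that the integer budgets also only grow?

The table shows a path of three nodes, with each stage rounded by moving the arrival times to the nearest integer. Every fractional budget doubles, yet the middle node loses its cycle.

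| Spare cycles | Fractional budgets | Rounded budgets |
|---|---|---|
| 1 | (0.4, 0.2, 0.4) | (0, 1, 0) |
| 2 | (0.8, 0.4, 0.8) | (1, 0, 1) |

Thus we want integer budgets that are optimal, nested, and close to the fractional ones. Rounding each stage separately gives up nestedness. Rounding every budget down gives up optimality. Either way the error is below one. This paper measures the error when both properties are kept.

Related questions have been studied in three areas.

- **Delay budgeting.** Work after [1] solved the problem by network flow [2] and treated convex trade-off curves [3]. These results concern one timing constraint.
- **Apportionment.** The table is an instance of the Alabama paradox [4]. On a directed path, our question is the chairman assignment problem, where Tijdeman [5] achieves error below one for any number of stages. This is the closest earlier result. Randomized [6], weighted [7] and hierarchical [8] versions have been studied more recently.
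- **Discrepancy.** For $n$ arbitrary linear forms in $m$ variables with coefficients 0 and 1, the worst-case rounding error has order $\min\{m,\sqrt{m\log n}\}$ when $n\ge m^2$ (see [9]). Such bounds do not directly apply here. Each stage is a network problem with integer vertices, and the integer plan is free to distribute a stage's new cycles quite differently from the fractional plan.

In this paper, we show that this freedom does not help on general DAGs. Once $n\ge m^9$, rounding a monotone plan is as inaccurate as rounding an arbitrary system. The proof embeds a system of high discrepancy in a three-dimensional grid of cells. Each stage has its own family of long lines through the grid. Nestedness limits how much the rounding can vary along a line, and this forces it to be almost rigid in some cell. We know of no earlier polynomial lower bound for this problem.

Section 2 defines the problem and Section 3 gives the rounding algorithm. Section 4 builds budgeting instances from point sets, and Section 5 proves the lower bound. Section 6 treats graphs of unlimited size, single-cycle stages, and plans in which paths lose slack. Section 7 concludes.

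## 2 Formulation of the Nested Budgeting Problem

Let $G=(V,E)$ be a DAG with $n$ nodes and positive integer delays $d_v$. A *path* of $G$ runs from a primary input to a primary output. We write $x(P)=\sum_{v\in P}x_v$.

**Budgeting:** A budgeting for an integer timing constraint $T$ is a real vector $x\ge0$ with $d(P)+x(P)\le T$ for every path $P$. The *slack* of $P$ is $T-d(P)-x(P)$, and $P$ is *critical* if its slack is zero. A budgeting is *optimal* if it maximizes the total $\sum_v x_v$. Individual budgets have no upper bounds.

**Plan:** A plan consists of integers $T_1<\dots<T_m$ and a budgeting $x^t$ for each $T_t$. It is *nested* if $x^1\le\dots\le x^m$. It is *monotone* if, in addition, no path loses slack:
$$x^t(P)-x^{t-1}(P)\le T_t-T_{t-1}\qquad\text{for all } P \text{ and all } t\ge2 .$$

So each stage of a monotone plan spends only the newly added cycles. If edges can carry budget as well as nodes, all paths of an optimal budgeting are critical, and every nested plan of optimal budgetings is monotone.

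**Rounding error:** The error of an integer plan $b^1,\dots,b^m$ for the same constraints is $\max_{t,v}|b^t_v-x^t_v|$. For a monotone plan of optimal budgetings, consider the least error of a nested plan of optimal integer budgetings. Let $\mathrm{err}(m,n)$ be the supremum of this quantity over all such plans with $m$ stages on DAGs with at most $n$ nodes.

A unique optimum is already integer by [1]. The question therefore concerns instances with many optima, among which the fractional plan records the designer's choice.

## 3 Stage-by-Stage Rounding

We round the increments of the plan instead of the budgets. The tools in this section are standard: a common random threshold [10] and the hyperbolic cosine potential [11].

Let $d'\ge0$ be an integer vector, $\Delta$ an integer, and $z\ge0$ a vector with $d'(P)+z(P)\le\Delta$ for all paths. Let $s_v$ and $f_v=s_v+d'_v+z_v$ be the earliest start and finish times of $v$. For $\theta\in[0,1)$ put
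$$R_\theta(z)_v=\lfloor f_v+\theta\rfloor-\lfloor s_v+\theta\rfloor-d'_v .$$

**Lemma 1** *We have $R_\theta(z)_v\in\{\lfloor z_v\rfloor,\lceil z_v\rceil\}$ for every node and $d'(P)+R_\theta(z)(P)\le\Delta$ for every path. As a function of $\theta$, the vector $R_\theta(z)$ is constant on each of at most $n+1$ half-open intervals that partition $[0,1)$, and its mean is $z$.*

**Proof:** The first claim follows from $f_v-s_v=d'_v+z_v$. If $u$ precedes $v$, then $\lfloor f_u+\theta\rfloor\le\lfloor s_v+\theta\rfloor$. Hence the rounded delays on a path add up to at most $\lfloor\Delta+\theta\rfloor=\Delta$. Each $s_v$ is zero or equals some $f_u$, so there are at most $n$ breakpoints. Finally, $\lfloor a+\theta\rfloor$ has mean $a$. ∎

Given a monotone plan, let $z^1=x^1$ and $z^j=x^j-x^{j-1}$ for $j\ge2$. Round $z^1$ with $d'=d$ and $\Delta=T_1$. Round each later $z^j$ with $d'=0$ and $\Delta=T_j-T_{j-1}$. Define
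$$b^t=\sum_{j\le t}R_{\theta_j}(z^j).$$

**Lemma 2** *For every choice of $\theta_1,\dots,\theta_m$, the vectors $b^t$ form a monotone integer plan with error below $m$. If $x^t$ maximizes a linear function over the budgetings for $T_t$, then so does $b^t$.*

**Proof:** The first sentence follows by summing Lemma 1 over the stages. Let $\lambda$ be the linear function. Feasibility gives $\lambda(b^t)\le\lambda(x^t)$ for all thresholds, and the mean of $\lambda(b^t)$ is $\lambda(x^t)$. Each value of $b^t$ is taken on a set of thresholds of positive measure. So equality always holds. ∎

In particular, optimality is preserved for any node weights, and critical paths stay critical.

**Theorem 1** *For every monotone plan, the thresholds can be chosen so that the error is at most $\sqrt{m\ln(2n)/2}$. Hence*
$$\mathrm{err}(m,n)\le\min\{m,\sqrt{m\ln(2n)/2}\}.$$

**Proof:** Let $\eta=\sqrt{8\ln(2n)/m}$, $\Psi_0=n$, and $\Psi_t=\sum_v\cosh(\eta(b^t_v-x^t_v))$. For uniform $\theta_t$, the new error at each node has mean zero and lies in an interval of length one. Hoeffding's lemma gives $\mathbb E\,\Psi_t\le e^{\eta^2/8}\Psi_{t-1}$.

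Choose $\theta_t$ to minimize $\Psi_t$ among the at most $n+1$ candidates. Then $\Psi_t\le ne^{\eta^2m/8}$, so every error is at most $\ln(2n)/\eta+\eta m/8=\sqrt{m\ln(2n)/2}$. ∎

The algorithm is deterministic. At each stage it needs only $m$ and the stages seen so far.

## 4 Budgeting Instances from Event Graphs

**Event graph:** An event graph is a finite acyclic digraph whose vertices, called *events*, have positions $p(u)\in\mathbb R^m_{\ge0}$ with $p(u)\le p(v)$ on every arc $(u,v)$. We think of $p_j(u)$ as the time by which stage $j$ postpones $u$.

We turn an event graph with $a$ arcs and $q$ events into a budgeting instance as follows.

1. Choose a positive integer vector $\delta$ that dominates all positions. Add a source $\bot$ at position $0$ and a sink $\top$ at position $\delta$.
2. Add arcs $(\bot,u)$ and $(u,\top)$ for every event $u$. Add parallel copies of these arcs until every event has equal in-degree and out-degree. The resulting graph $H$ has at most $3a+2q$ arcs.
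3. Let $G$ have one node for each arc of $H$, with an edge from each $(u,v)$ to each $(v,w)$. The paths of $G$ correspond to the $\bot$–$\top$ paths of $H$.
4. Choose an integer function $\rho$ that increases strictly along the arcs of $H$, with $\rho(\bot)=0$. With $\Phi_t(u)=p_1(u)+\dots+p_t(u)$, put
$$d(u,v)=\rho(v)-\rho(u),\qquad T_t=\rho(\top)+\Phi_t(\top),\qquad x^t(u,v)=\Phi_t(v)-\Phi_t(u).$$

For any vector $b\ge0$, let $\alpha(u)$ be the largest delay of a $\bot$–$u$ path under $d+b$, and let
$$\varepsilon(u,v)=\alpha(v)-\alpha(u)-d(u,v)-b(u,v)\ge0 .$$
For every path $P$, telescoping gives
$$d(P)+b(P)=\alpha(\top)-\varepsilon(P).\tag{1}$$

**Lemma 3** *The vectors $x^t$ form a monotone plan of optimal budgetings in which all paths are critical. If a budgeting $b$ for $T_t$ has total at most $S$ below the optimum, then every path has slack at most $S$ under $b$.*

**Proof:** Criticality follows by telescoping. The plan is nested because positions do not decrease along arcs, so it is monotone.

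Since degrees are balanced, the arcs of $H$ can be partitioned into paths $P_1,\dots,P_k$. The total of $x^t$ minus the total of $b$ is the sum of the slacks of the $P_i$ under $b$. Hence $x^t$ is optimal.

By (1), the slack of a path $P$ is $(T_t-\alpha(\top))+\varepsilon(P)$, a sum of nonnegative terms. The $P_i$ cover all arcs, so this is at most the sum of their slacks. ∎

We now consider integer solutions that need not be optimal or even feasible.

**$(C,S)$-rounding:** A $(C,S)$-rounding is a sequence of integer vectors $0\le b^1\le\dots\le b^m$ such that, at every stage, $|b^t_v-x^t_v|\le C$ for every node and $|b^t(P)-x^t(P)|\le S$ for every path.

By Lemma 3, a nested integer plan with error $C$ whose totals are within $S$ of optimal is a $(C,S)$-rounding.

**Lemma 4** *Given a $(C,S)$-rounding, let $D=C+S$. There are integers $A_j(u)$, for all stages $j$ and events $u$, with the following properties.*

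*(a) $\left|\sum_{j\le t}(A_j(u)-p_j(u))\right|\le D$ for all $t$. Consequently $|A_j(u)-p_j(u)|\le2D$.*

*(b) Along any directed path of the event graph, the decreases of $A_j$ add up to at most $2S$.*

*(c) If $S=0$, then $b^m(u,v)=\sum_j(A_j(v)-A_j(u))$ for every arc of the event graph.*

**Proof:** Let $\alpha^t$ and $\varepsilon^t$ belong to $b^t$. Put $b^0=0$, so that $\alpha^0=\rho$ and $\varepsilon^0=0$. Define $A_j=\alpha^j-\alpha^{j-1}$.

(a) The number $\alpha^t(u)+d(u,\top)+b^t(u,\top)$ is the delay of a path, so it is within $S$ of
$$T_t=\rho(u)+\Phi_t(u)+d(u,\top)+x^t(u,\top).$$
Therefore $|\alpha^t(u)-\rho(u)-\Phi_t(u)|\le S+C$.

(b) On every arc, nestedness gives
$$A_j(v)-A_j(u)=(b^j-b^{j-1})(u,v)+\varepsilon^j(u,v)-\varepsilon^{j-1}(u,v)\ge-\varepsilon^{j-1}(u,v).$$
Any two path delays at one stage differ by at most $2S$. By (1), $\varepsilon^{j-1}(P)\le2S$ for every $\bot$–$\top$ path $P$. Every directed path of the event graph extends to such a path.

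(c) If $S=0$, every $\varepsilon^j$ vanishes. Sum the displayed identity over $j$. ∎

## 5 Lower Bound on Graphs of Polynomial Size

We first need patterns that no vector of odd integers can balance. The next lemma is a routine random construction, in the spirit of [12].

**Lemma 5** *Let $1\le\kappa\le m$ be integers. There is a set $W\subseteq\{0,1\}^m$, closed under $w\mapsto\bar w=\mathbf 1-w$, with $|W|\le4\cdot11^\kappa m\ln(9m)$ and the following property. For every $y\in\mathbb Z^m$ with odd entries $|y_j|\le8m$, some $w\in W$ satisfies*
$$\sum_jy_j(2w_j-1)\ge\sqrt{m\kappa/8}.$$

**Proof:** Fix $y$ and choose $w$ uniformly. Split the coordinates into $\kappa$ groups, each of size at least $m/(2\kappa)$.

The part $X$ of the sum that comes from one group is symmetric. It satisfies $\mathbb EX^2\ge m/(2\kappa)$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X^2\ge\mathbb EX^2/4$ with probability at least $3/16$. Hence $X\ge\frac12\sqrt{m/(2\kappa)}$ with probability at least $3/32>1/11$. The groups are independent, so $w$ works for $y$ with probability at least $11^{-\kappa}$.

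Draw $\lceil11^\kappa m\ln(9m)\rceil$ patterns independently. They all fail for a given $y$ with probability at most $(9m)^{-m}$. There are only $(8m)^m$ vectors $y$, so some draw works for all of them. Add the complements. ∎

Next we build the grid. Lattice lines whose directions are in convex position are a known source of graphs with unique paths [13, 14]. Here we use them to make the rounding rigid.

**Cells:** Let $L=48m$, let $[k]=\{1,\dots,k\}$, and let $\Lambda=[L]\times[Lm]\times[Lm^2]$. The elements of $\Lambda$ are called cells. For $j\in[m]$ let $g_j=(1,j,j^2)$. A cell $c$ has base position $o(c)\in\mathbb Z^m_{\ge0}$ given by
$$o_i(c)=i^2c_1-2ic_2+c_3+2Lm^2 .$$
Then
$$o_i(c+g_j)-o_i(c)=(i-j)^2.\tag{2}$$
A step in direction $g_j$ leaves coordinate $j$ unchanged and raises every other coordinate by at least one.

**Events:** Each cell $c$ contains two kinds of events. Here $e_j$ is the $j$th unit vector.

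- For each $w\in W$, there is a *test* $(c,w)$ at position $o(c)+w/2$.
- For each $j\in[m]$ and $\beta\in\{0,1\}$, there is a *guard* $[c,j,\beta]$ at position $o(c)+\beta e_j/2$.

**Arcs:** For all $c$, $w$ and $j$ there are arcs
$$[c,j,w_j]\to(c,w)\to[c+g_j,j,w_j],$$
where the second is present only if $c+g_j\in\Lambda$.

By (2), positions do not decrease along these arcs, and coordinate $j$ is constant on both. The graph is acyclic, since the level $2c_1$ for guards and $2c_1+1$ for tests increases along every arc. We have $a\le2m|W||\Lambda|$ and $q=(|W|+2m)|\Lambda|$. So the number of nodes of $G$ is at most
$$12m|W||\Lambda|\le48^4\cdot11^\kappa m^8\ln(9m).\tag{3}$$

Fix a $(C,S)$-rounding of this instance, with $D$ and $A_j$ as in Lemma 4. Tests that agree in bit $j$ may still be treated differently at stage $j$. We measure this by
$$\nu(c,j,\beta)=\max_{w\in W,\ w_j=\beta}\bigl|A_j(c,w)-A_j[c,j,\beta]\bigr| .$$

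**Lemma 6** *Some cell $c$ satisfies $\sum_{j,\beta}\nu(c,j,\beta)\le D$.*

**Proof:** Fix $j$ and $\beta$. A *$j$-line* is a maximal sequence $c,c+g_j,c+2g_j,\dots$ in $\Lambda$. The $j$-lines partition $\Lambda$. The first cell of a line has $c_1=1$, $c_2\le j$ or $c_3\le j^2$. Hence there are at most $3|\Lambda|/L$ lines.

Follow a line in the event graph. In each of its cells $c$, visit the guard $[c,j,\beta]$ and then a test that attains $\nu(c,j,\beta)$. This is a directed path on which $p_j$ is constant.

By Lemma 4(a), the net increase of $A_j$ on this path is at most $4D$. By Lemma 4(b), its decreases add up to at most $2S$. So its total variation is at most $4D+4S\le8D$. The values $\nu(c,j,\beta)$ on the line therefore add up to at most $8D$.

Summing over all lines and all $2m$ pairs $(j,\beta)$ gives
$$\sum_c\sum_{j,\beta}\nu(c,j,\beta)\le2m\cdot\frac{3|\Lambda|}{L}\cdot8D=D|\Lambda| .$$
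Some cell is at most the average. ∎

**Lemma 7** *$D\ge\sqrt{m\kappa}/17$.*

**Proof:** We may assume $D\le m$. In the cell $c$ of Lemma 6, define
$$y_j=2\bigl(A_j[c,j,1]-A_j[c,j,0]\bigr)-1 .$$
This is an odd integer. The two guards differ by $1/2$ in coordinate $j$, so $y_j/2$ is the difference of their values of $A_j-p_j$. By Lemma 4(a), $|y_j|\le8D\le8m$. Choose $w\in W$ for $y$ as in Lemma 5.

Let $\gamma(u)=\sum_j(A_j(u)-p_j(u))$. In each term of $\gamma(c,w)$ and $\gamma(c,\bar w)$, replace the test by its guard for that coordinate. This does not change $p_j$, and each pair $(j,\beta)$ is used exactly once. Hence
$$\gamma(c,w)-\gamma(c,\bar w)\ \ge\ \frac12\sum_jy_j(2w_j-1)-\sum_{j,\beta}\nu(c,j,\beta)\ \ge\ \sqrt{m\kappa/32}-D .$$
The left side is at most $2D$ by Lemma 4(a). Thus $D\ge\sqrt{m\kappa/288}\ge\sqrt{m\kappa}/17$. ∎

**Theorem 2** *For all $m\ge1$ and $n\ge\max\{2,m^9\}$, there is a DAG with at most $n$ nodes and a monotone plan of $m$ optimal budgetings, with all paths critical, such that every $(C,S)$-rounding satisfies*
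$$C+S=\Omega\bigl(\min\{m,\sqrt{m\log n}\}\bigr).$$
*The implied constant is absolute. In this range, $\mathrm{err}(m,n)=\Theta(\min\{m,\sqrt{m\log n}\})$.*

**Proof:** Suppose that $n$ exceeds a sufficiently large absolute constant. Then $48^4m^8\ln(9m)\le n^{9/10}$, because $m\le n^{1/9}$. Take
$$\kappa=\min\{m,\lfloor(\log_{11}n)/10\rfloor\}\ge1 .$$
By (3), the instance has at most $n$ nodes, and Lemma 7 gives the bound.

For the remaining $n$, both $n$ and $m$ are bounded. A two-node path with unit delays, $T_t=t+2$ and $x^t=(t-\frac12,\frac12)$ forces $C\ge\frac12$.

A nested plan of optimal integer budgetings has $S=0$. Together with Theorem 1, this proves the last claim. ∎

The bound on $C+S$ shows that exact optimality is not the cause of the error. The error persists if every path may miss the timing constraint, in either direction, by a small constant multiple of the bound.

**Corollary 1** *For every $n\ge2$, some monotone plan of optimal budgetings on at most $n$ nodes has $T_{t+1}=T_t+1$ for all $t$ and forces error $\Omega(n^{1/18})$ on every nested plan of optimal integer budgetings.*

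**Proof:** Apply Theorem 2 with $m=\lfloor n^{1/9}\rfloor$. Split each increment $x^j-x^{j-1}$ into $T_j-T_{j-1}$ equal steps. All paths stay critical, so the new stages are optimal. A rounding of the refined plan restricts to a rounding of the original plan. ∎

## 6 Extensions of the Nested Budgeting Problem

### 6.1 Graphs of Unlimited Size

With no limit on $n$, the bound $m$ of Lemma 2 cannot be improved at all. Topological obstructions to rounding appear in other settings, for example in [15].

We use the Poincaré–Miranda theorem [16]. Let $\varphi_1,\dots,\varphi_m$ be continuous functions on a cube in $\mathbb R^m$. If each $\varphi_j$ is negative on the lower face in direction $j$ and positive on the upper face, then the functions have a common zero.

**Theorem 3** *$\sup_n\mathrm{err}(m,n)=m$.*

**Proof:** Fix an integer $M\ge2$. Take as events the grid points of spacing $1/M$ in $[0,4m]^m$, with $p(u)=u$. Include an arc $(u,v)$ whenever $u\le v$ and $u\ne v$, and let $\delta=(4m,\dots,4m)$.

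Consider a nested plan of optimal integer budgetings with error $C<m$. Here $S=0$. By Lemma 4, each $A_j$ is nondecreasing and $|A_j(u)-u_j|<2m$.

Put $\varphi_j(u)=1$ if $A_j(u)\ge2m$, and $\varphi_j(u)=-1$ otherwise. Extend $\varphi_j$ multilinearly over each small cube of the grid. It equals $-1$ on the face $u_j=0$ and $1$ on the face $u_j=4m$. So the functions have a common zero.

Let $u$ and $v$ be the lowest and highest corners of a small cube containing this zero. Every $\varphi_j$ takes both signs on the corners of that cube. Since $A_j$ is nondecreasing, $A_j(v)\ge A_j(u)+1$ for every $j$.

Lemma 4(c) now gives $b^m(u,v)\ge m$, whereas $x^m(u,v)=m/M$. Hence $C\ge m(1-1/M)$. Letting $M$ grow and using Lemma 2 completes the proof. ∎

### 6.2 Single-Cycle Stages

**Theorem 4** *For monotone plans of $m$ optimal budgetings with $T_{t+1}=T_t+1$, the worst-case error over all graph sizes is $\Theta(\sqrt m)$.*

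**Proof:** For the lower bound, we may assume $m\ge16$, by the two-node path in the proof of Theorem 2. Take the instance of Theorem 3 with $k=\lfloor\sqrt m/2\rfloor$ stages and $M=2$. Refine it as in Corollary 1. It then has $1+4k(k-1)\le m$ stages, and we repeat its last increment until it has $m$. The error is at least $k/2$.

For the upper bound, let $k=\lceil\sqrt m\rceil$. Apply Lemma 2 to the stages $1,1+k,1+2k,\dots$ and $m$. There are at most $k+1$ of them, so their error is below $k+1$.

Consider a block of $k'\le k$ steps between two such stages, with integer increment $r$. We have $r(P)\le k'$ for all paths. Let $s_v,f_v$ be the earliest times under the delays $r$, and put $I_i=\{v:s_v<i\le f_v\}$ for $i\in[k']$. Each $I_i$ meets each path at most once, and the indicator vectors of these sets sum to $r$. Add one indicator vector per step. The resulting plan is feasible and nested. Within a block, both plans raise each budget by at most $k$, so the error is below $2k+1$.

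It remains to check optimality inside a block. Write $|z|$ for the total of $z$, and let $b$ be the integer budgeting at the start of the block. If $z\ge0$ and $z(P)\le1$ for all paths, then $b+k'z$ is feasible at the end of the block. Since $b+r$ is optimal there, $|z|\le|r|/k'$.

This applies to the $k'$ indicator vectors and to the $k'$ fractional increments. In each family the totals add up to $|r|$, so all of them equal $|r|/k'$. The two plans thus have equal totals at every stage. ∎

### 6.3 Plans in Which Paths Lose Slack

Lemma 2 holds for arbitrary node weights, but it uses the assumption that no path loses slack. For weighted objectives, this assumption cannot be dropped.

**Theorem 5** *Suppose that the objective is a weighted total with nonnegative integer weights. Given a nested plan of two optimal fractional budgetings, it is NP-complete to decide whether there is a nested plan of two optimal integer budgetings for the same constraints.*

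**Proof:** Membership in NP is clear. We reduce from monotone 3SAT [17], where each clause has three literals that are all positive or all negative.

*Labelled graphs.* We describe an acyclic digraph with source $\bot$, sink $\top$ and arc labels $\ell(u,v)\in\{0,\dots,6\}$. To convert it into an instance, number its vertices topologically by $\tau$, with $\tau(\bot)=0$. Each inner vertex becomes a node of delay 1. Each arc becomes a node of weight 0 and delay $10(\tau(v)-\tau(u))-\ell(u,v)-1$. Put $T_1=10\tau(\top)-1$ and $T_2=T_1+6$. Before budgeting, the slack of a path at $T_1$ is the sum of its labels.

Nodes of weight 0 may be given budget 0 at both stages. A vector $b\ge0$ on the inner vertices is then feasible for $T_1+\Delta$ exactly when there are intervals $[s_v,f_v]$ of lengths $b_v$ such that
$$s_v\ge f_u-\ell(u,v)\ \text{ on every arc},\qquad\text{where } f_\bot=0 \text{ and } s_\top=\Delta .$$

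*Construction.* Create a vertex of weight 1 for each literal occurrence. Add spare occurrences, belonging to no clause, until each variable has equally many positive and negative occurrences. Let $N$ be the number of all occurrences. Add two vertices $h,h'$ of weight $7N+1$.

The $i$th literal of a clause has offset $\sigma=i-1$ if it is negative and $\sigma=i+2$ if it is positive. Negative and positive spares have offsets 0 and 3. The arcs are as follows, where $v$ ranges over all occurrences.

| Arcs | Label |
|---|---|
| $\bot\to h\to\top$, $\ \bot\to h'\to\top$, $\ \bot\to v$ | 0 |
| $v\to\top$ | 1, or 0 if $v$ is a spare |
| from a literal to the next literal of its clause | 0 |
| $h\to v$ | $6-\sigma(v)$ |
| $v\to h'$ | $\sigma(v)+1$ |
| from a positive $v$ to each negative $v'$ of the same variable | $\sigma(v)-\sigma(v')\ge1$ |

The graph is acyclic, since we may order it as $\bot$, $h$, the positive occurrences, the negative occurrences, $h'$, $\top$.

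*First stage.* At $T_1$, the spares and $h,h'$ have budget 0, and the budgets in each clause add up to at most 1. These conditions suffice: place each clause in $[0,1]$ and every other inner vertex at 0. So an optimal integer budgeting selects exactly one literal per clause. The value $1/3$ on every clause literal is also optimal.

*Second stage.* At $T_2$, the vertices $h,h'$ have budget at most 6 and every occurrence has budget at most 7. By the choice of weights, an optimal integer budgeting gives 6 to both $h$ and $h'$.

This confines each occurrence $v$ to $[\sigma(v),\sigma(v)+1]$, and the arcs inside clauses are then automatically satisfied. What remains is $b_v+b_{v'}\le1$ for opposite occurrences of one variable. These inequalities suffice: place positive occurrences at the left ends of their windows and negative occurrences at the right ends.

Hence an optimal integer budgeting gives 1 to all the positive or to all the negative occurrences of each variable, and every such choice is optimal. By Lemma 1, the fractional optimum has the same value. It is attained by giving $1/2$ to every occurrence and 6 to $h,h'$.

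The two fractional optima are nested. Two optimal integer budgetings are nested exactly when the literals selected at the first stage are true under the assignment chosen at the second. Such a pair exists if and only if the formula is satisfiable. ∎

## 7 Conclusion and Future Work

One optimal budgeting can be rounded with error below one cycle, and so can a monotone plan on a directed path. On general DAGs, a monotone plan of $m$ optimal budgetings can force error $\Theta(\min\{m,\sqrt{m\log n}\})$ when $n\ge\max\{2,m^9\}$. In that range, rounding each increment with a well-chosen threshold is optimal in the worst case, up to a constant factor.

These are worst-case results, and we have not measured the error on benchmark designs. We have not determined $\mathrm{err}(m,n)$ for $n<m^9$, and we do not claim that the exponent $1/18$ is best possible. The hard graphs have depth that grows with $m$, so graphs of bounded depth may allow much smaller errors. Plans with upper bounds on individual budgets also remain to be studied.
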